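# The Memory Needed by the Uninformed Player in Zero-Sum Stochastic Games with an Informed Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$-stage zero-sum stochastic games with $d$ states and payoffs in $[0,1]$, in which one player observes the state and alone controls its transitions. Li, Langbort and Shamma showed that the other player can play optimally by tracking the stage and a real vector, the regret, which they compute from linear programs (LPs) of size exponential in $N$. We determine how far this statistic can be compressed when a loss of $\epsilon$ in the total payoff is allowed. For fixed $d\ge2$, large $N$ and $0<\epsilon\le1$, the number of memory states needed besides the stage, in the worst case over games, is $\Theta((N^2/\epsilon)^{d-1})$ if the memory is updated deterministically and $\Theta((N^2/\epsilon)^{(d-1)/2})$ if it may be updated at random. The smaller bound is attained by a regret based strategy that, for fixed $d$, is computed from LPs of polynomial size. The lower bounds hold for every choice of statistic, in games whose action sets depend on $N$ and $\epsilon$. For $d\ge5$, the memory must grow polynomially with $N$ even if a small constant loss per stage is allowed.

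## 1 Introduction

A device that defends a network against a better informed adversary can keep only a limited record of what it has seen. Games with asymmetric information describe what such a device should do. To implement their solutions, we also need to know how large the record must be.

For the informed side, the usual record is the belief. Renault [2, 3] established a recursive formula in the belief for games in which the uninformed player does not affect the transitions, and Kartik and Nayyar [4] gave dynamic programs for broader information structures.

The uninformed side cannot compute the belief without knowing its opponent's strategy. The dual game of De Meyer [5] and Rosenberg [6] avoids this difficulty. With it, Li, Langbort and Shamma [1] proved that a player facing an informed controller has a security strategy that depends only on the stage and on a vector in $\mathbb R^d$, the regret. Their LPs have size $O(d^N|A|^N|B|)$, where $A$ and $B$ are the action sets. Orpa and Li [7] extended the approach to private information on both sides.

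Approximation reduces this cost. Horák et al. [8] solve discounted one-sided games by LPs over convex combinations of stored payoff vectors. The construction closest to ours is that of Kamble, Loiseau and Walrand [9]. For discounted repeated games with $d$-dimensional losses, they build randomized automata with $O(\delta^{-(d-1)})$ states and error $\delta$ per iteration. Related iteration bounds are known for dual dynamic programming [10, 11].

Lower bounds on memory have been proved in other models. Kutay et al. [12] use Fano's inequality for partially observed control. Braverman et al. [13, 14] study the memory needed to detect the bias of a coin, and Wang [15] studies deterministic approximate counting. We know of no earlier result that determines how the uninformed player's memory depends on the horizon.

This paper determines the joint dependence on the horizon $N$ and the loss $\epsilon$. Let $m_{\rm det}$ and $m_{\rm ran}$ be the worst-case numbers of memory states needed with deterministic and with random updates, the stage being known. For fixed $d\ge2$, $N\ge N_0(d)$ and $0<\epsilon\le1$, we prove
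$$
m_{\rm det}=\Theta\big((N^2/\epsilon)^{d-1}\big),\qquad m_{\rm ran}=\Theta\big((N^2/\epsilon)^{(d-1)/2}\big).
$$
Both are attained by storing a regret. Thus, in the worst case, the regret is of optimal size among all statistics, and randomizing its update halves the number of bits. For fixed $d$, our LPs are polynomial in $N$. Unlike [1], we allow a loss $\epsilon>0$; the lower bounds show that no bound in terms of $d$ and $N$ alone exists without it.

The upper bounds adapt known ideas, namely the scheme of [9] and the polytope approximation of Dudley [16] and Bronshtein and Ivanov [17]. The main work is in the lower bounds. They show that the rounding errors of different stages must accumulate, whatever the player stores, even though the payoffs and transitions do not change with time.

Section 2 sets up the model. Section 3 constructs the strategies, and Section 4 proves the lower bounds. Section 5 evaluates the sizes for the intrusion detection game of [1], and Section 6 lists what remains open.

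## 2 Problem statement

We write $\Delta(K)$ for the probability distributions on a finite set $K$, $\|\cdot\|$ for the Euclidean norm, $\mathbf e_j$ for the $j$th unit vector and $\mathbf 1$ for the vector of ones. Row $i$ of a matrix $Q$ is $Q(i,:)$. The letters $c$ and $C$ denote positive constants that depend only on the number of states and may change from line to line.

A game is given by

- a state set $K=\{1,\dots,d\}$ with $d\ge2$, and an initial law $p\in\Delta(K)$;
- finite action sets $A$ for player 1 and $B$ for player 2;
- payoff matrices $M_k\in[0,1]^{A\times B}$, $k\in K$;
- stochastic matrices $Q_a\in\mathbb R^{K\times K}$, $a\in A$.

The first state is drawn from $p$. At stage $t$, player 1 alone sees $k_t$. The players simultaneously choose $a_t$ and $b_t$, which are then announced, and $k_{t+1}$ is drawn from $Q_{a_t}(k_t,:)$. Payoffs are not announced. Player 1 maximizes, and player 2 minimizes, $\mathbf E\sum_{t=1}^N M_{k_t}(a_t,b_t)$. The value is $v_N(p)$. By perfect recall, mixed and behavior strategies are interchangeable.

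A strategy of player 2 is an *$\epsilon$-security strategy* if it holds the payoff to at most $v_N(p)+\epsilon$ against every strategy of player 1.

A strategy *with $m$ memory states* keeps a private variable $z_t$ in a set of size $m$. It draws $b_t$ from a law determined by $(t,z_t)$, and $z_{t+1}$ from a law determined by $(t,z_t,a_t,b_t)$. The initial memory may be random. The memory is *deterministic* if $z_1$ is fixed and $z_{t+1}$ is a function of $(t,z_t,a_t)$, as is the case for the regret in [1]. Actions may be random in both cases.

Let $m_{\rm ran}(d,N,\epsilon)$ be the least $m$ such that every $N$-stage game with $d$ states has an $\epsilon$-security strategy with $m$ memory states. Define $m_{\rm det}(d,N,\epsilon)$ in the same way with deterministic memory.

We use two known facts. Extend functions on $\Delta(K)$ to $\mathbb R^d_+$ by positive homogeneity, and set
$$
(\mathsf Tf)(p)=\min_{y\in\Delta(B)}\ \max_{p_a\ge0,\ \sum_ap_a=p}\ \sum_{a\in A}\Big(\sum_kp_a(k)M_k(a,:)y+f(Q_a^Tp_a)\Big).\tag{1}
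$$

**Proposition 1** ([2, 3]; see [1, Section 3]). *The values satisfy $v_0=0$ and $v_n=\mathsf Tv_{n-1}$. Player 1 has a security strategy that depends only on the stage, the current state and its own past actions.*

On functions on $\Delta(K)$, the operator $\mathsf T$ is monotone and commutes with the addition of constants.

## 3 Finite memory security strategies of the uninformed player

We store the negative $u$ of a regret. Its entry $u(k)$ bounds the remaining payoff when the current state is $k$. Throughout this section, $r=d-1$ and $0<\epsilon\le N$.

### 3.1 Regret tables and their LP formulation

For a finite set $\mathcal U\subset[0,n-1]^d$, let $\mathcal F_n(\mathcal U)$ consist of those $u\in[0,n]^d$ for which there are $y\in\Delta(B)$ and $\beta_a\in\operatorname{conv}\mathcal U$ with
$$
u(k)\ge M_k(a,:)y+Q_a(k,:)\beta_a\qquad\text{for all }k\in K,\ a\in A.\tag{2}
$$
This is the dual recursion of [1], with continuations restricted to a polytope as in [8, 9].

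**Proposition 2.** *If $f(p)=\min_{u\in\mathcal U}p^Tu$, then $(\mathsf Tf)(p)=\min_{u\in\mathcal F_n(\mathcal U)}p^Tu$.*

*Proof.* In (1), write $f(Q_a^Tp_a)=\min_{\beta_a\in\operatorname{conv}\mathcal U}p_a^TQ_a\beta_a$. The minimax theorem exchanges these minima with the maximum. For fixed $y$ and $(\beta_a)$, the maximum is $p^Tu$, where $u(k)\in[0,n]$ is the largest right side of (2) over $a$. ∎

We next select a few points of $\mathcal F_n(\mathcal U)$ that nearly attain this minimum for every $p$. Following the idea of [16, 17], we discretize a combination of a point and its normal. Put
$$
G=\lceil N/\sqrt\epsilon\,\rceil,\qquad g=N/G,\qquad \Lambda=rN,\qquad J=rG,
$$
and define
$$
\mathcal Z=\Big\{z\in\mathbb Z_{\ge0}^r:\ \sum_kz(k)\le r\big(3G+\tfrac12\big)\Big\},\qquad
\chi(x)=\max_{q\in\{0,1/J,\dots,1\}}\Big(qx-\frac{\Lambda q^2}2\Big).
$$
Write $\bar u(k)=u(k)-u(d)$ for $k\le r$. For $z\in\mathcal Z$, consider the problem
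$$
\min_{u\in\mathcal F_n(\mathcal U)}\Psi_z(u),\qquad \Psi_z(u)=u(d)+\sum_{k=1}^r\chi\big(\bar u(k)-N+gz(k)\big).\tag{3}
$$
Since $\chi$ is a maximum of affine functions, (3) is an LP. It has $O(|A||\mathcal U|+|B|+d)$ variables and, apart from sign constraints, $O(d|A|+d^2G)$ constraints.

**Proposition 3.** *Let $u_z$ solve (3). For every $p\in\Delta(K)$ and $u\in\mathcal F_n(\mathcal U)$, some $z\in\mathcal Z$ satisfies $p^Tu_z\le p^Tu+\epsilon/(4N)$.*

*Proof.* For real $x$ and $q\in[0,1]$,
$$
-\frac{\Lambda}{8J^2}\le\chi(x)-\Big(qx-\frac{\Lambda q^2}2\Big)\le\frac{(x-\Lambda q)^2}{2\Lambda}.\tag{4}
$$
The left inequality follows by rounding $q$ without bias to a neighboring grid point, which has variance at most $1/(4J^2)$. The right one is equivalent to $\chi(x)\le x^2/(2\Lambda)$.

Let $z(k)$ be an integer nearest to $(\Lambda p(k)-\bar u(k)+N)/g$. Since $|\bar u(k)|\le N$, we have $z\in\mathcal Z$. Apply (4) with $q=p(k)$ and sum over $k\le r$. For a number $\gamma$ depending only on $p$ and $z$, this gives
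$$
p^Tu_z+\gamma-\frac{r\Lambda}{8J^2}\le\Psi_z(u_z)\le\Psi_z(u)\le p^Tu+\gamma+\frac{rg^2}{8\Lambda}.
$$
Both error terms equal $N/(8G^2)$, which is at most $\epsilon/(8N)$. ∎

### 3.2 Regret based strategies

**Algorithm 4.**

1. Set $u_{0,z}=0$ for all $z\in\mathcal Z$.
2. For $n=1,\dots,N$ and each $z\in\mathcal Z$:
   - Solve (3) with $\mathcal U=\{u_{n-1,z'}:z'\in\mathcal Z\}$.
   - Store the mixed action $y_{n,z}$ and the weights $\mu_{n,z,a}\in\Delta(\mathcal Z)$ that represent $\beta_a$.
   - Round each entry of the solution up to a multiple of $1/\lceil4N/\epsilon\rceil$, and call the result $u_{n,z}$.
3. Choose $z_1$ to minimize $p^Tu_{N,z}$.
4. At stage $t$, with $n=N+1-t$, draw $b_t$ from $y_{n,z_t}$, observe $a_t$, and draw $z_{t+1}$ from $\mu_{n,z_t,a_t}$.

**Theorem 5.** *For $d\ge2$, $N\ge1$ and $0<\epsilon\le N$,*
$$
m_{\rm ran}(d,N,\epsilon)\le\big(21N/\sqrt\epsilon\big)^{d-1},\qquad m_{\rm det}(d,N,\epsilon)\le\big(5N^2/\epsilon\big)^{d-1}.
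$$
*Algorithm 4 achieves the first bound, even if player 1 sees the memory. For fixed $d$ and rational data, its tables are computed in time polynomial in the input length, $N$ and $1/\epsilon$.*

*Proof.* Since $N/\sqrt\epsilon\ge1$,
$$
|\mathcal Z|=\binom{\lfloor r(3G+1/2)\rfloor+r}{r}\le\big(e(3G+3/2)\big)^r\le(21N/\sqrt\epsilon)^r.
$$
The rounding keeps the bit length of the data of all $N|\mathcal Z|$ LPs polynomial. This gives the running time.

Let $\hat v_n(p)=\min_zp^Tu_{n,z}$. Propositions 2 and 3, together with the rounding, give $\hat v_n\le\mathsf T\hat v_{n-1}+\epsilon/(2N)$. Hence $\hat v_N\le v_N+\epsilon/2$.

Rounding up preserves (2) and the bound $u\le n\mathbf 1$. Therefore
$$
\sum_{t'<t}M_{k_{t'}}(a_{t'},b_{t'})+u_{N+1-t,z_t}(k_t)
$$
is a supermartingale under every strategy of player 1, including one that sees $z_t$. The payoff is thus at most $p^Tu_{N,z_1}\le v_N(p)+\epsilon/2$.

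For the second bound, let $P_n=\operatorname{conv}\{u_{n,z}:z\in\mathcal Z\}$. By convexity, each $u\in P_n$ satisfies (2) for some $y$ and some $\beta_a\in P_{n-1}$. Cover $[-N,N]^r$ by $\lceil4N^2/\epsilon\rceil^r$ closed cubes of side at most $\epsilon/(2N)$. For each $n$ and each cube, among the $u\in P_n$ with $\bar u$ in that cube, select one with least $u(d)$, if there is any.

Every $\beta\in P_n$ then has a selected vector $u\le\beta+\frac{\epsilon}{2N}\mathbf 1$. Player 2 stores the cube, plays the $y$ of its selected vector, and moves to a cube containing $\bar\beta_{a_t}$. Counting the initial one, there are $N$ replacements by selected vectors, and they add at most $\epsilon/2$ to the payoff. ∎

## 4 Memory lower bounds for the uninformed player

We first show that a finite memory can follow a random walk only by resolving its single steps across its whole range. We then build games in which player 2 has to follow such a walk.

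### 4.1 Tracking a random walk

Let $U$ be uniform on a cube of side $L$ in $\mathbb R^r$, and let $s_1,\dots,s_n$ be uniform on $\{-1,1\}^r$, all independent. Let
$$
S=U+\sum_{i=1}^nh_is_i,\qquad 0<h\le h_i\le16h.
$$
A *tracker* consists of finite-valued random variables $Z_0,\dots,Z_n$ and a bounded estimate $\hat S$. Using fresh randomness each time, it generates $Z_0$ from $U$, then $Z_i$ from $(Z_{i-1},s_i)$, and finally $\hat S$ from $Z_n$.

**Proposition 6.** *Suppose that $\mathbf E\|\hat S-S\|^2\le nh^2/(128r)$. Then for each $i$ and each value $z$ of $Z_i$ there is a set $\mathcal P_i(z)$ such that*
$$
\mathbf P\big(Z_{i-1}\in\mathcal P_i(z)\big)\le C(h/L)^r,\qquad \frac1n\sum_{i=1}^n\mathbf P\big(Z_{i-1}\in\mathcal P_i(Z_i)\big)\ge\frac12.\tag{5}
$$
*In particular, some $Z_i$ takes at least $c(L/h)^r$ values. The constants depend only on $r$.*

The proof follows the maximal covariance between a martingale and a fixed law. Maximal covariance also appears in De Meyer's analysis of market games [18].

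*Proof.* Let $Y_i=\mathbf E[\hat S\mid Z_i]$. This is also the conditional expectation of $\hat S$ given everything up to step $i$, so $(Y_i)$ is a martingale. Put $X_0=Y_0-U$ and $X_i=Y_i-Y_{i-1}-h_is_i$. The partial sums of the $X_i$ form the Doob martingale of $\hat S-S$. Hence
$$
\sum_{i=0}^n\mathbf E\|X_i\|^2\le\frac{nh^2}{128r}.\tag{6}
$$
Partition $\mathbb R^r$ into cubic cells of side $h/(4r)$. At step $i$, a cell $\mathcal C$ has mass $\pi_i(\mathcal C)=\mathbf P(Y_{i-1}\in\mathcal C)$. Call a cell of positive mass *good* if
$$
\mathbf E\big[\|X_i\|^2\mid Y_{i-1}\in\mathcal C\big]\le h^2/(16r).
$$
Let $D_i$ be the minimum of $\mathbf E\|Y_i-V\|^2$ over couplings in which $V$ has the law of $U$. We claim that
$$
D_i\le D_{i-1}+\mathbf E\|Y_i-Y_{i-1}\|^2-\frac{hL}{8e}\sum_{\mathcal C\text{ good}}\pi_i(\mathcal C)^{1+1/r}.\tag{7}
$$

Start from an optimal coupling of $Y_{i-1}$ and $V$. We couple $Y_i$ with $V$ separately on each event $\{Y_{i-1}\in\mathcal C\}$, keeping both conditional laws. Expectations in this construction are conditional on that event.

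If $\mathcal C$ is not good, draw $Y_i$ from its law given $Y_{i-1}$, independently of $V$. Then $\mathbf E\langle Y_i,V\rangle=\mathbf E\langle Y_{i-1},V\rangle$.

Suppose that $\mathcal C$ is good and has mass $\pi$. Let $\mu$ be a vector of coordinate medians of $V$, and let $\delta=\max_j\mathbf E|V(j)-\mu(j)|$, attained at $j$. At least half of the mass of $V$ lies in the $\ell_1$ ball of radius $2r\delta$ about $\mu$. This ball has volume $(4r\delta)^r/r!\le(4e\delta)^r$, and the conditional density of $V$ is at most $1/(\pi L^r)$. So
$$
\delta\ge L\pi^{1/r}/(8e).
$$
Let $\bar Y=\mathbf EY_{i-1}=\mathbf EY_i$. Under the old coupling, the size of the cell gives
$$
\mathbf E\langle Y_{i-1}-\bar Y,V\rangle=\mathbf E\langle Y_{i-1}-\bar Y,V-\mu\rangle\le h\delta/4.
$$
For the new coupling, let $\sigma$ be the sign of $V(j)-\mu(j)$, and draw $Y_i$ afresh from its law given $s_i(j)=\sigma$. Both $\sigma$ and $s_i(j)$ are fair signs, so $Y_i$ has the correct law. Since $s_i$ is independent of $Y_{i-1}$,
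$$
\mathbf E[Y_i\mid\sigma]=\bar Y+\sigma\big(h_i\mathbf e_j+\mathbf E[s_i(j)X_i]\big).
$$
Goodness gives $\|\mathbf E[s_i(j)X_i]\|_1\le h/4$. The vector $\mathbf E[\sigma(V-\mu)]$ has $j$th entry $\delta$, and all its entries lie in $[-\delta,\delta]$. Therefore
$$
\mathbf E\langle Y_i-\bar Y,V\rangle\ge3h\delta/4.
$$
The expected inner product with $V$ has risen by at least $h\delta/2$ on this cell. Summing over cells and using $\mathbf E\|Y_i\|^2-\mathbf E\|Y_{i-1}\|^2=\mathbf E\|Y_i-Y_{i-1}\|^2$ proves (7).

Now $D_n\ge0$, $D_0\le\mathbf E\|X_0\|^2$, and $\mathbf E\|Y_i-Y_{i-1}\|^2\le512rh^2+2\mathbf E\|X_i\|^2$. Adding (7) over $i$ and using (6) yields
$$
\frac1n\sum_i\sum_{\mathcal C\text{ good}}\pi_i(\mathcal C)^{1+1/r}\le\frac{C_0h}L,
$$
where $C_0$ depends only on $r$. Call a cell *light* at step $i$ if $\pi_i(\mathcal C)^{1/r}\le8C_0h/L$. By Markov's inequality, each of the following events has probability at most $1/8$ on average over $i$:

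- the cell of $Y_{i-1}$ is not good;
- that cell is good but not light;
- $\|X_i\|>h$.

Let $\mathcal P_i(z)$ be the set of values $z'$ such that $Y_{i-1}(z')$ lies in a light cell and within distance $(16\sqrt r+1)h$ of $Y_i(z)$. A ball of this radius meets at most $C$ cells, which gives the first part of (5). Outside the three events, $Z_{i-1}\in\mathcal P_i(Z_i)$, which gives the second part. A union bound over $z$ gives the last assertion. ∎

### 4.2 A forecasting game

In the following game, player 1 steers the law of the state and player 2 forecasts it. Player 1 may also place a small bet against the forecast. The payoffs are designed so that many steering paths are nearly optimal at once.

Let $r=d-1$, $N\ge10$ and $0<\epsilon\le1$. Put
$$
R=\lfloor N/5\rfloor,\qquad R_j=\min(j,R),\qquad\rho=1-1/R,\qquad\eta=\sqrt{\epsilon/(4r)}.
$$
Then $\rho\ge1/2$ and $\rho^{2R}\ge1/16$.

Let $\Omega\subset\mathbb R^r$ be a regular simplex with center $0$, inradius $5$ and vertices $\xi_1,\dots,\xi_d$. We identify a law on $K$ with its mean $x=\sum_kp(k)\xi_k\in\Omega$. The initial law is uniform, so $x_1=0$.

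For $x,\theta\in\Omega$, write $x'=\rho x+\theta/R$ and $\phi=\|x'\|^2-\|x\|^2$. Define
$$
f_n(x)=\sum_{j=1}^{R_n}\Big(5-\frac{4j}R-\|x\|^2\Big),\qquad F_j(x,\theta)=f_j(x)-f_{j-1}(x').
$$
Direct calculation gives
$$
F_j(x,\theta)=\begin{cases}5-\|x'\|^2+j(\phi-4/R),&1\le j\le R,\\ R\phi,&j>R.\end{cases}\tag{8}
$$
The quadratic part of $F_j(\cdot,\theta)$ is $-\kappa_j\|x\|^2$, where $\kappa_j=R_j-\rho^2R_{j-1}\in[1,3]$.

The game is as follows.

- Player 1 chooses $(\theta,w)\in\Theta\times W$. The finite set $\Theta\subset\Omega$ is specified below. The set $W$ of bets is a regular grid on $[-\eta,\eta]^r$ that includes the corners and has mesh at most $\epsilon/N$.
- With probability $1/R$, the state is redrawn from the law with mean $\theta$. Otherwise it stays. Thus a mean $x$ becomes $x'$.
- Player 2 chooses $(j,q)\in\{1,\dots,N\}\times\Omega_0$. Here $\Omega_0\subset\Omega$ is finite and has a point within $\sqrt\epsilon/R$ of each point of $\Omega$.
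- The payoff in state $k$ is the value at $x=\xi_k$ of
$$
F_j(x,\theta)+\kappa_j\|x-q\|^2+\frac{R_{j-1}}R\langle w,x-q\rangle.\tag{9}
$$

Expression (9) is affine in $x$, so it is also the expected payoff under the law with mean $x$. Since $|\phi|\le C/R$, it is bounded by a constant depending only on $d$. We work in these units. Rescaling the payoffs into $[0,1]$ changes losses by a constant factor.

**Proposition 7.** *For every finite $\Theta\subset\Omega$, the value of this game is at most $f_N(0)+20\epsilon$.*

*Proof.* We show by induction that $v_n\le f_n+2n\epsilon/R$. At mean $x$, let player 2 choose $(n,q)$ in (1), with $\|x-q\|^2\le\epsilon/R^2$. A splitting gives a posterior mean $x_a$ for each action $a=(\theta,w)$, and these means average to $x$. We have $F_n(x_a,\theta)+f_{n-1}(x_a')=f_n(x_a)$ and
$$
\frac{R_{n-1}}R\langle w,x_a-q\rangle\le\rho^2R_{n-1}\|x_a-q\|^2+\frac\epsilon R.
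$$
So the stage payoff plus $f_{n-1}(x_a')$ is at most
$$
f_n(x_a)+R_n\|x_a-q\|^2+\epsilon/R.
$$
This is affine in $x_a$, and its average is therefore at most $f_n(x)+2\epsilon/R$. This completes the induction. The claim follows from $R\ge N/10$. ∎

We now define a *test strategy* of player 1, which ignores both the state and player 2. It has an integer parameter $1\le\ell\le R$. The bets $w_t$ are uniform on $W$ and independent of each other and of everything else. The controls $\theta_t$ move the mean $x_t$ in four phases.

1. **Stages $1,\dots,R$.** Draw $U$ uniformly from the cube $[-\frac1{2\sqrt r},\frac1{2\sqrt r}]^r$. Round it to a point $U'$ of a finite grid in that cube, with $\|U-U'\|^2\le\epsilon/R$. Move at constant speed to $x_{R+1}=U'$.
2. **Stages $R+1,\dots,3R$.** Begin with $n=\lfloor R/\ell\rfloor$ blocks of $\ell$ stages. Throughout block $i$, use $\theta_t=\eta s_i$, where the $s_i$ are independent and uniform on $\{-1,1\}^r$. After the blocks, use $\theta_t=0$.
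3. **Stages $3R+1,\dots,N-R$.** Move along a segment at constant speed to $x_{N-R+1}=\mathbf e_1$.
4. **The last $R$ stages.** Move outward along $\mathbf e_1$, increasing $\|x_t\|^2$ by $4/R$ at each stage.

Every step has length at most $2/R$, and $\|x_t\|\le\sqrt5$. The required controls $\theta_t=x_t+R(x_{t+1}-x_t)$ therefore have norm less than $5$ and lie in $\Omega$. Let $\Theta$ be the finite set of their possible values.

Write $b_t=(j_t,q_t)$, and let
$$
\lambda_t=\|x_t-q_t\|^2+\mathbb I\{j_t\le R\}.
$$

**Proposition 8.** *Against any strategy of player 2, the test strategy earns at least $f_N(0)+\frac34\sum_{t\le3R}\mathbf E\lambda_t$.*

*Proof.* Given player 1's action sequence, $k_t$ has mean $x_t$ and is independent of $b_t$. Thus we may evaluate (9) at $x_t$. The bet contributes zero in expectation, because $w_t$ has mean zero and is independent of $(x_t,b_t)$.

For $t\le N-R$, we have $\phi\le4/R$ and $\|x_{t+1}\|\le1$. By (8), every $j\le R$ then satisfies
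$$
F_j(x_t,\theta_t)\ge R\phi+1-\|x_{t+1}\|^2.
$$
Hence the index $j=N+1-t>R$ minimizes $F_j(x_t,\theta_t)$. If $t\le3R$, then $\|x_{t+1}\|\le1/2$, so every $j\le R$ exceeds the minimum by at least $3/4$.

For $t>N-R$, we have $\phi=4/R$ and $\|x_{t+1}\|\ge1$. Then $F_1=\dots=F_R\le4=R\phi$, so $j=N+1-t$ is again a minimizer.

Finally, $\sum_tF_{N+1-t}(x_t,\theta_t)$ telescopes to $f_N(0)$, and $\kappa_j\ge1$. ∎

### 4.3 Random and deterministic memory

**Theorem 9.** *For every $d\ge2$ there are $c>0$ and $N_0$ such that, for all $N\ge N_0$ and $0<\epsilon\le1$,*
$$
c\,(N^2/\epsilon)^{(d-1)/2}\le m_{\rm ran}(d,N,\epsilon)\le21^{d-1}(N^2/\epsilon)^{(d-1)/2},
$$
$$
c\,(N^2/\epsilon)^{d-1}\le m_{\rm det}(d,N,\epsilon)\le5^{d-1}(N^2/\epsilon)^{d-1}.
$$

*Proof.* The upper bounds are Theorem 5. Take an $\epsilon$-security strategy with $m$ memory states in the rescaled forecasting game. By Proposition 7, it concedes at most $f_N(0)+C\epsilon$ in the original units. Against the test strategy, Proposition 8 gives
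$$
\sum_{t\le3R}\mathbf E\lambda_t\le C_1\epsilon,\tag{10}
$$
where $C_1$ depends on $d$ but not on $\ell$.

*Random memory.* By (10), some $t^*\in\{2R+1,\dots,3R\}$ has $\mathbf E\|x_{t^*}-q_{t^*}\|^2\le C_1\epsilon/R$. The dynamics give
$$
x_{t^*}=\rho^{t^*-R-1}U'+\sum_{i=1}^nh_is_i,\qquad h_i=\frac\eta R\sum_{t\text{ in block }i}\rho^{t^*-1-t}.
$$
Here $h\le h_i\le16h$ for $h=\ell\eta/(16R)$. Let $S$ be the same expression with $U$ in place of $U'$. Its first term is uniform on a cube of side $L\ge1/(16\sqrt r)$.

Let $Z_i=z_{R+i\ell+1}$ and $\hat S=q_{t^*}$. These form a tracker, in which the bets and player 2's own draws supply the fresh randomness. We have
$$
\mathbf E\|\hat S-S\|^2\le\frac{2(C_1+1)\epsilon}R,\qquad nh^2\ge\frac{\ell\epsilon}{2048\,rR}.
$$
Fix $\ell$, depending only on $d$, so large that Proposition 6 applies, and take $N_0\ge10\ell$. Since $h/L\le C\sqrt\epsilon/N$, we obtain $m\ge c(N/\sqrt\epsilon)^r$.

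*Deterministic memory.* We show that the memory must also record each bet accurately. Let $g_k(\omega)$ be the payoff when $k_1=k$ and player 1 plays the sequence $\omega\in A^N$. Put $u(k)=\max_\omega g_k(\omega)$. Player 1 knows $k_1$, so $\frac1d\sum_ku(k)\le f_N(0)+C\epsilon$. If $\omega$ is drawn from the test strategy, Proposition 8 therefore gives
$$
\sum_k\mathbf E[u(k)-g_k(\omega)]\le C\epsilon.\tag{11}
$$

Given $\omega$, let $W_t$ be the set of bets $w$ for which $(\theta_t,w)$ leads from $z_t$ to $z_{t+1}$. Replacing every $w_t$ by an element of $W_t$ changes neither the memory sequence nor the law of the states. Given $k_1=k$, the state at stage $t$ has mean $x_t+\rho^{t-1}\xi_k$. Hence (9) gives
$$
u(k)-g_k(\omega)\ge\sum_t\max_{w\in W_t}\langle w-w_t,G_t(k)\rangle,\tag{12}
$$
where
$$
G_t(k)=\mathbf E\Big[\frac{R_{j_t-1}}R\big(x_t+\rho^{t-1}\xi_k-q_t\big)\ \Big|\ \omega\Big].
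$$
Each summand in (12) is nonnegative, because $w_t\in W_t$.

Since $R_{j-1}=R$ for $j>R$, Jensen's inequality gives
$$
\|G_t(k)-\rho^{t-1}\xi_k\|^2\le C\,\mathbf E[\lambda_t\mid\omega].
$$
Call a stage $t\le2R$ *accurate* if $\|G_t(k)-\rho^{t-1}\xi_k\|\le1/4$ for all $k$. By (10) and Markov's inequality, the expected number of inaccurate stages $t\le2R$ is at most $C$.

The inradius of $\Omega$ gives $\max_k\langle y,\xi_k\rangle\ge5\|y\|$ for every $y$. At an accurate stage, it follows that
$$
\max_k\langle y,G_t(k)\rangle\ge\big(\tfrac5{16}-\tfrac14\big)\|y\|=\tfrac1{16}\|y\|.
$$
Summing (12) over $k$ and using (11), we conclude that
$$
\mathbf E\sum_{t\le2R,\ t\text{ accurate}}\operatorname{diam}W_t\le C\epsilon.
$$

Let $t_i=R+i\ell$ be the last stage of block $i$, and put $\delta=C_2\epsilon/n$. If $C_2\ge1$ and $N_0$ are large enough, the event $\operatorname{diam}W_{t_i}>\delta$ has probability at most $1/4$ on average over $i$. By (5), some $i$ then satisfies
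$$
\mathbf P\big(Z_{i-1}\in\mathcal P_i(Z_i),\ \operatorname{diam}W_{t_i}\le\delta\big)\ge\tfrac14.\tag{13}
$$

Fix a memory state $z$. Condition on $\theta_{t_i}$ and on all earlier actions of player 1. This determines $Z_{i-1}$ and the set of bets that lead to $Z_i=z$, while $w_{t_i}$ remains uniform. If that set has diameter at most $\delta$, its probability is at most $(\delta/\eta)^r$, since $\delta$ is at least the mesh of $W$. Using (5) again and summing over $z$, we see that the left side of (13) is at most
$$
m\cdot C(h/L)^r(\delta/\eta)^r\le Cm\,(\epsilon/N^2)^r.
$$
Thus $m\ge c(N^2/\epsilon)^r$. ∎

The proof explains why the two exponents differ by a factor of two. Any memory needs of order $(N/\sqrt\epsilon)^{d-1}$ states to follow the belief. A deterministic memory needs the same factor again to record the bets, because player 1 can choose the direction of each rounding error to suit the true state.

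### 4.4 Losses proportional to the horizon

Theorem 9 concerns a total loss of at most one. One might expect a fixed memory to suffice if a small loss is allowed at every stage. This is false as soon as $d\ge5$.

**Theorem 10.** *For every $d\ge5$ there is $c>0$ such that, for all $N\ge3d$ and $0<\epsilon\le cN$,*
$$
m_{\rm ran}(d,N,\epsilon)\ge c\,(N^2/\epsilon)^{(d-4)/2}.
$$

*Proof.* We build a game that forces player 1 to disclose weak evidence about the state. Put $D=d-3$ and $\Pi=\{q\in\mathbb R^D:\mathbf 1^Tq=0\}$. For $p\in\mathbb R^D_+$, define
$$
\psi(p,q)=\sum_kp(k)e^{-q(k)},\qquad V(p)=D\prod_kp(k)^{1/D}.
$$
By the inequality of arithmetic and geometric means, $\psi(p,q)\ge V(p)$ for $q\in\Pi$. For positive $p$, equality holds at the orthogonal projection $q[p]$ of $\log p$ onto $\Pi$.

*Player 2's actions.* Fix $\nu\in(0,1)$, to be chosen in terms of $d$. We claim that there is $H=H(d,\nu)$ with the following property. For all $p\ge0$ and $q\in\Pi\cap[-1,1]^D$, some $q^*\in\Pi$ with $\|q^*\|_\infty\le\log H$ satisfies
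$$
\psi(p,q^*)\le(1-\nu)V(p)+\nu\psi(p,q).
$$
To see this, assume $\|p\|_1=1$. If $V(p)>1/(2e)$, the entries of $p$ are bounded away from zero, and $q^*=q[p]$ works. Otherwise the right side is at least $V(p)+\nu/(2e)$, because $\psi(p,q)\ge1/e$. By uniform continuity, there is $\alpha=\alpha(d,\nu)>0$ with $V(p+\alpha\mathbf 1)\le V(p)+\nu/(2e)$. Then $q^*=q[p+\alpha\mathbf 1]$ works.

Let $B$ be a finite subset of $\Pi\cap[-\log H,\log H]^D$, invariant under cyclic shifts, and fine enough that for all such $p$ and $q$,
$$
\min_{b\in B}\psi(p,b)\le(1-\nu)V(p)+\nu\psi(p,q)+\frac\epsilon N\|p\|_1.\tag{14}
$$
Define $h>0$ by $\nu N^2h^2=(H+1)\epsilon$. The hypothesis on $\epsilon$, with $c\le\nu/(H+1)$, gives $Nh^2\le1$.

*The game.* There are $D$ positions on a cycle, and positions 1 and 2 carry a sign. The $D+3$ states are $(1,\pm1)$, $(2,\pm1)$, the positions $3,\dots,D$, and an absorbing state $\dagger$. Player 2's action $q\in B$ gives payoff $e^{-q(i)}$ at position $i$ and payoff $0$ at $\dagger$. All payoffs lie in $[0,H]$.

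Player 1 chooses $(s,\theta)\in\{-1,1\}\times\Theta$, where $\Theta\subset\Pi\cap[-1,1]^D$ is a finite set containing the controls used below and their cyclic shifts. The transitions are these.

- A state whose sign differs from $s$ moves to $\dagger$.
- Any other state at position $i$ moves to position $i-1$ modulo $D$ with probability $e^{(\theta(i)-1)/N}$, and otherwise to $\dagger$.
- On entry into position 1, a fresh sign $s'$ is drawn with probability $e^{hs'}/(2\cosh h)$. On entry into position 2, the probability is $e^{-hs'}/(2\cosh h)$.

The initial position is uniform, and its sign, if any, is drawn in the same way. Call the initial position the *label*. From now on we index vectors by labels, modulo $D$. At stage $t$, the signed labels are $t$ and $t+1$.

*The value.* Fix the security strategy of player 1 from Proposition 1. For a history $I$ of $t-1$ actions of player 1, let $p_I(k)$ be the probability that $I$ occurs, the label is $k$, and $k_t\ne\dagger$. Then
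$$
p_{I,a}(k)=p_I(k)\,\gamma_k(a)\,e^{(\theta(k)-1)/N},
$$
where $\gamma_k(a)$ is the conditional probability of choosing $a=(s,\theta)$ with no sign mismatch. We set it to zero if $p_I(k)=0$.

For every $k$, we have $\sum_a\gamma_k(a)\le1$. For the labels $t$ and $t+1$, the sum $\sum_\theta\gamma_k(s,\theta)$ is at most $e^{hs}/(2\cosh h)$ and $e^{-hs}/(2\cosh h)$, respectively. Cauchy–Schwarz gives $\sum_a\sqrt{\gamma_t(a)\gamma_{t+1}(a)}\le1/\cosh h$. Hölder's inequality then gives
$$
\sum_a\prod_k\gamma_k(a)^{1/D}\le(\cosh h)^{-2/D}.
$$
Put $\varrho=e^{-1/N}(\cosh h)^{-2/D}$ and $q_I=\frac1N\sum_{t'<t}\theta_{t'}$. By induction on $t$,
$$
\sum_IV(p_I)\le\varrho^{t-1},\qquad\sum_I\psi(p_I,q_I)\le e^{-(t-1)/N}.
$$
Since $\cosh h\le e^{h^2/2}$, we also have $e^{-(t-1)/N}\le\varrho^{t-1}+Nh^2$ and $\varrho^N\ge e^{-2}$. Let player 2 respond optimally after each $I$. Then (14) yields
$$
v_N\le\sum_{t=1}^N\varrho^{t-1}+\nu N^2h^2+\epsilon.\tag{15}
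$$

*A test strategy.* Let $\Xi:\mathbb R^{D-1}\to\Pi$ be the isomorphism $\Xi u=\sum_{i<D}u(i)(\mathbf e_i-\mathbf e_{i+1})$. Put $n=\lfloor N/(3D)\rfloor$ and $R=nD$, so that $N/6\le R\le N/3$.

Player 1 draws $U$ uniformly from $[-\frac12,\frac12]^{D-1}$ and rounds it to a point $U'$ of a finite grid in that cube, with $\|U-U'\|^2\le\nu Nh^2$. It uses $\theta_t=\Xi U'$ for $t\le R$ and $\theta_t=0$ afterwards. It reports the sign of the state when there is one, and a fair sign otherwise.

Given $U$, the probability of the reports $s_1,\dots,s_{t-1}$ together with label $k$ and $k_t\ne\dagger$ is $2^{1-t}\varrho^{t-1}e^{x_t(k)}/D$, where
$$
x_t=\frac{\min(t-1,R)}N\,\Xi U'+h\sum_{t'<t}s_{t'}(\mathbf e_{t'}-\mathbf e_{t'+1})+o_t
$$
for a deterministic $o_t\in\Pi$. Let $\tilde{\mathbf E}$ denote expectation when player 2's strategy is fed these controls and independent fair reports. The actual expected payoff at stage $t$ is then
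$$
\varrho^{t-1}\,\tilde{\mathbf E}\,\frac1D\sum_ke^{x_t(k)-q_t(k)}.
$$
For $y\in\Pi$,
$$
\frac1D\sum_ke^{y(k)}\ge1+\frac1{2D}\sum_k\max(y(k),0)^2\ge1+\frac{\|y\|^2}{8D^2}.
$$
An $\epsilon$-security strategy for the payoffs divided by $H$ concedes at most $v_N+H\epsilon$. Comparing with (15) and using the definition of $h$ gives
$$
\sum_t\tilde{\mathbf E}\|x_t-q_t\|^2\le16e^2D^2\nu N^2h^2.
$$
So some $t^*>2R$ has $\tilde{\mathbf E}\|x_{t^*}-q_{t^*}\|^2\le48e^2D^2\nu Nh^2$.

*The tracker.* Divide stages $R+1,\dots,2R$ into $n$ blocks of length $D$. The first $D-1$ reports of block $i$ form a vector $\sigma_i\in\{-1,1\}^{D-1}$, which contributes $h\,\Xi\sigma_i$ to $x_{t^*}$. Fix all other reports at values for which the conditional mean square error is no larger than its average.

Subtract the now known terms from $q_{t^*}$ and apply $\Xi^{-1}$. Together with the memory states at the block boundaries, this gives a tracker for
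$$
\frac RNU+h\sum_{i=1}^n\sigma_i.
$$
Its mean square error is at most $C_3\nu Nh^2$, where $C_3$ depends on $d$ but not on $\nu$. Since $n\ge N/(6D)$, we can choose $\nu$ so small that Proposition 6 applies in dimension $D-1$ with $L\ge1/6$. Hence $m\ge c\,h^{-(D-1)}\ge c(N/\sqrt\epsilon)^{d-4}$. ∎

For $d\ge5$ and a sufficiently small fixed loss per stage, Theorems 5 and 10 place $m_{\rm ran}$ between constant multiples of $N^{(d-4)/2}$ and $N^{(d-1)/2}$.

## 5 Case study: the intrusion detection game

The intrusion detection game solved in [1] for $N=3$ has two states, two actions for each player, and payoffs between $-11$ and $3$. Take $N=100$ and allow a total loss of $0.14$, which is $\epsilon=0.01$ after rescaling.

The LP of [1] for the uninformed player then has $2^{199}$ variables for the last stage alone. In Algorithm 4, $G=1000$ and $|\mathcal Z|=3001$. The algorithm solves $300{,}100$ LPs with about $6000$ variables each, and its strategy keeps 12 bits of memory besides the stage and the fixed tables. The deterministic strategy of Theorem 5 uses at most $4\times10^6$ states, or 22 bits.

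These figures are counts from Section 3, not experimental results. The lower bounds concern the worst game, and this particular game may need less.

## 6 Conclusion and future work

For a fixed number of states, a long horizon and a total loss $0<\epsilon\le1$, we determined the uninformed player's worst-case memory up to a constant factor, for both deterministic and random updates. Finite sets of regrets attain both bounds. For fixed $d$, the randomized strategy is computed from LPs of polynomial size.

Three questions remain. When $\epsilon$ grows with $N$, the exponents in Theorems 5 and 10 differ by $3/2$. Our hard games have action sets that depend on $N$ and $\epsilon$, so the growth rate for a single fixed game may be smaller. Finally, we have not determined the memory needed by the informed player.
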